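# Trading Controller Memory for Robustness in Temporal Logic Control of Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller for a linear temporal logic (LTL) specification normally runs an automaton alongside the plant. We ask whether this memory can be exchanged for part of the disturbance margin. We consider discrete-time Lipschitz systems with additive bounded disturbances. If the input set is convex and the dynamics are nowhere locally constant in the input, then every LTL formula that is robustly realizable from a given initial state is robustly realizable from it by static state feedback, with a smaller margin. We then quantify the loss for systems that contain delay chains driven by the input. For a deterministic automaton with $N$ states and out-degree $\beta$, a controller with $M$ memory states loses a factor of at most a constant times
$$\max\Big\{1,\ \min_j\,(N\beta^{j-1}/M)^{1/n_j}\Big\},$$
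where $n_j$ is the number of chain coordinates that the input reaches within $j$ steps. For a controllable linear system, $n_j=\operatorname{rank}[B\ AB\ \cdots\ A^{j-1}B]$. For every such system and small disturbance bounds, this factor is optimal up to a constant, in the worst case over formulas and labeling functions.

## I. Introduction

### A. Background and motivation

Temporal logic control synthesis translates a specification into a deterministic automaton and solves a game between the controller and the disturbance [2]. The automaton then remains in the loop. In the specification-guided framework of Li, Sun and Liu [1], there is one memoryless feedback law for each automaton state, and a memory variable selects among them. That framework is robustly complete for deterministic Büchi automata (DBA): a formula that is realizable under some positive disturbance bound receives a finite-memory controller for the nominal system. As in [3], the disturbance margin pays for discretization error.

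Robustly complete *memoryless* controllers are known for invariance [4] and reach-and-stay [5] specifications. Game theory suggests that such cases are special. On general game graphs memory is unavoidable [6], and the DBA objectives that never need it have been characterized [7]. For some objectives it can be replaced by randomization [8]. In control, the relation studied in [9] avoids adding memory when an abstract controller is refined, and [10] removes memory from stabilizing controllers of switched linear systems. Neither removes the automaton of a general specification.

A continuous-state plant with a disturbance margin offers something that a general graph does not. The controller can perturb its own input slightly, let the margin absorb the perturbation, and read the result in the next state. This suggests two questions: *does a robustly realizable specification need controller memory at all? If not, how much of the margin does it cost to remove it?*

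Using the state to carry information is an old idea, familiar from signaling in decentralized control [11]. The closest precedent is the positional encoding of Di Luna *et al.* [12], in which memoryless robots store data in their exact distance from a vertex of a polygon. Those robots reach their chosen positions exactly, so one coordinate holds unlimited information. Here the disturbance erases fine detail, and an underactuated controller can rewrite only part of the state at each step.

The resulting coding problem is related to the sliding-window simulation of automata by Crespi Reghizzi and San Pietro [13]. Their window spans two codewords, so a window of length $J$ uses an alphabet of at least $N^{2/J}$ symbols. For fixed $J$ and bounded out-degree, the code below uses $O(N^{1/J})$ symbols. Its construction borrows the multiple-choice principle from load balancing and hashing [14], [15].

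### B. Main contributions

*1) Removal of memory.* For Lipschitz systems with a convex input set and a nowhere ineffective input, robust realizability of any LTL formula implies robust realizability by a memoryless strategy (Theorem 1). Two such strategies cover the whole winning set. Examples show that one does not, and that the condition on the input cannot be dropped.

*2) An exchange rate.* For Lipschitz systems containing input-driven delay chains, Theorem 2 bounds the loss of margin by the expression in the abstract. Table I lists some cases. For bounded out-degree, a controllable linear plant with one input attains the same order $N^{1/n}$ as a fully actuated plant.

*3) Optimality.* For every controllable linear system and small disturbance bounds, Theorem 3 gives a matching worst-case lower bound, simultaneously in $N$, $\beta$ and $M$. It uses bounded-horizon formulas and finely striped labeling functions.

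**Table I.** Order of the worst-case loss factor of memoryless control for controllable linear systems of dimension $n$.

| System | $n_j$ | Loss factor |
|---|---|---|
| Fully actuated | $n_1=n$ | $N^{1/n}$ |
| $n/2$ double integrators | $n_1=n/2,\ n_2=n$ | $(N\beta)^{1/n}$ |
| Single input | $n_j=j$ | $(N\beta^{n-1})^{1/n}$ |

### C. Organization and notation

Section II states the problem. Section III removes the memory for general nonlinear systems. Section IV proves the quantitative bound, and Section V proves its optimality. Section VI concludes.

*Notation:* $\|\cdot\|$ is the infinity norm or its induced matrix norm; $\mathcal B_s(x)$ is the closed ball of radius $s$ around $x$; $[k]=\{0,\dots,k-1\}$; $v[i]$ is the $i$th coordinate of a vector $v$.

## II. Problem Formulation

### A. Specifications and automata

Every LTL formula $\varphi$ over a finite set $AP$ of atomic propositions is recognized by a total deterministic parity automaton [17]. DBA are a special case. We write $Q$ for the state set, $q_0$ for the initial state, and $r:Q\times2^{AP}\to Q$ for the transition function. Let $N=|Q|$. The *out-degree* $\beta\le N$ is the largest number of distinct successors of a state. For $S\subseteq Q$, let $\operatorname{Succ}(S)$ be the set of successors of states in $S$.

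### B. Systems and strategies

As in [1], the system $\mathcal S^\delta$ is
$$x_{t+1}=f(x_t,u_t)+d_t,\qquad u_t\in\mathcal U,\quad\|d_t\|\le\delta.\tag{1}$$
The state set $\mathcal X\subseteq\mathbb R^n$ and the input set $\mathcal U\subseteq\mathbb R^m$ are nonempty and compact. The labeling function $L:\mathcal X\to2^{AP}$ is arbitrary. A solution drives the automaton by $q_{t+1}=r(q_t,L(x_t))$.

**Assumption 1.** There is $\rho>0$ such that $\|f(x,u)-f(y,v)\|\le\rho(\|x-y\|+\|u-v\|)$ on $\mathcal X\times\mathcal U$.

A strategy maps each history $x_0\cdots x_t$ to an input. It *realizes* $\varphi$ for $\mathcal S^\delta$ from $x_0$ if every resulting solution stays in $\mathcal X$ and its trace $L(x_0)L(x_1)\cdots$ satisfies $\varphi$. The winning set $\operatorname{Win}^\delta(\varphi)$ consists of the states from which some strategy does so.

**Definition 1.** A strategy has *$M$ memory states* if it is generated by a map $(\mu_t,x_t)\mapsto(\mu_{t+1},u_t)$ with $\mu_t\in[M]$ and $\mu_0=0$. It is *memoryless* if $M=1$. We write $\operatorname{Win}^\delta_M(\varphi)$ for the set of states from which some strategy with $M$ memory states realizes $\varphi$ for $\mathcal S^\delta$.

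A memoryless strategy is thus deterministic and has no clock.

### C. The memory reduction problem

**Memory Reduction Problem:** Given $\delta>0$ and $M\ge1$,

1. determine whether some $\delta'>0$ satisfies
$$\operatorname{Win}^\delta(\varphi)\subseteq\operatorname{Win}^{\delta'}_M(\varphi);\tag{2}$$
2. determine how large the *loss factor* $\delta/\delta'$ must be.

Both of our constructions start from an automaton-embedded strategy and reserve half of its margin for the controller's own use.

**Lemma 1.** Let Assumption 1 hold, let $\delta>0$, and put $s=\delta/(2\rho)$. There is a map $\kappa:Q\times\mathcal X\to\mathcal U$ with the following property. A solution starting in $\operatorname{Win}^\delta(\varphi)$ remains in $\mathcal X$ as long as
$$u_t\in\mathcal U\cap\mathcal B_s(\kappa(q_t,x_t)),\qquad\|d_t\|\le\delta/2,\tag{3}$$
and its trace satisfies $\varphi$ if (3) holds for all $t$.

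*Proof.* Consider the following game. At $(q,x)$ the controller chooses $u\in\mathcal U$. The opponent chooses $\|d\|\le\delta$, and play moves to $(r(q,L(x)),f(x,u)+d)$, or to a losing sink if the new state is outside $\mathcal X$. Priorities are inherited from the automaton.

In a parity game with finitely many priorities, on a graph of any cardinality, each player has a single positional strategy that wins from that player's entire winning region [18], [19]. Let $\kappa$ be such a strategy for the controller, extended arbitrarily to the other positions. Under (3),
$$\|x_{t+1}-f(x_t,\kappa(q_t,x_t))\|\le\rho s+\delta/2=\delta.$$
Hence the solution is a play consistent with $\kappa$ from a winning position. ∎

**Example 1.** Let $f(x,u)=u$, $\mathcal X=[-3,3]$ and $\mathcal U=[-2,2]$. Label $[-3,-1]$, $(-1,1)$ and $[1,3]$ by $\mathsf l$, $\mathsf c$ and $\mathsf r$. The formula
$$\varphi=\mathsf c\wedge\bigcirc\mathsf r\wedge\Box\big(\mathsf r\to\bigcirc(\mathsf c\wedge\bigcirc\mathsf l)\big)\wedge\Box\big(\mathsf l\to\bigcirc(\mathsf c\wedge\bigcirc\mathsf r)\big)$$
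requires the trace $(\mathsf{c\,r\,c\,l})^\omega$. For $\delta=0.9$, the periodic input $2,0,-2,0$ realizes it from $0$. No memoryless strategy does, because the disturbance can make every visit to $\mathsf c$ occur at $0$.

For $\delta'<1/2$, a memoryless strategy works. Apply $-1/2$ on $\mathsf r$, $1/2$ on $\mathsf l$, $2$ on $[0,1)$, and $-2$ on $(-1,0)$. The sign of the state now records which side is due next.

## III. Robust Realizability Without Memory

This section solves the first part of the problem under the following condition.

**Assumption 2.** The set $\mathcal U$ is convex. For each $x\in\mathcal X$, the map $f(x,\cdot)$ is constant on no nonempty relatively open subset of $\mathcal U$.

We color the state space so that a small change of input can produce any desired color. The directions in which the input acts may vary with $x$ and $u$, so we choose the coloring at random.

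**Lemma 2.** Let Assumptions 1 and 2 hold, let $s>0$, and let $\mathsf C$ be a nonempty finite set. There are $h>0$ and pairwise disjoint sets $E_c\subseteq\mathbb R^n$, $c\in\mathsf C$, such that for all $x\in\mathcal X$, $u\in\mathcal U$ and $c\in\mathsf C$,
$$\mathcal B_h(f(x,u'))\subseteq E_c\quad\text{for some }u'\in\mathcal U\cap\mathcal B_s(u).$$

*Proof.* The sets $\Gamma(x,u)=f(x,\mathcal U\cap\mathcal B_{s/2}(u))$ are compact and connected. Their diameters have a common lower bound $g>0$. Otherwise the diameters would tend to zero along a sequence converging to some $(x,u)$. Then $f(x,\cdot)$ would be constant on $\mathcal U\cap\mathcal B_{s/4}(u)$, contrary to Assumption 2.

Mark the points of $h\mathbb Z^n$ independently. Each is blank with probability $1/2$ and otherwise receives a uniform color from $\mathsf C$. Call a point *$c$-active* if it has color $c$ and all other lattice points within distance $6h$ are blank. This has probability $\pi=2^{-13^n}/|\mathsf C|$. Let $E_c$ be the union of the balls of radius $3h$ around the $c$-active points. Distinct active points are more than $6h$ apart, so the sets $E_c$ are disjoint.

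Choose a set $\mathcal N\subseteq\mathcal X\times\mathcal U$ of size $O(h^{-n})$ such that every $(x,u)$ has some $(\bar x,\bar u)\in\mathcal N$ with $\|x-\bar x\|\le h/\rho$ and $\|u-\bar u\|\le s/2$.

Fix $(\bar x,\bar u)\in\mathcal N$. Some coordinate projection of $\Gamma(\bar x,\bar u)$ contains an interval of length $g$. Thus $\Gamma(\bar x,\bar u)$ contains at least $g/(14h)$ points at mutual distance at least $14h$. Round each to a nearest lattice point. The rounded points are at least $13h$ apart, so the events that they are $c$-active are independent. The probability that, for some $(\bar x,\bar u)$ and some $c$, none of them is $c$-active is at most
$$|\mathsf C|\,|\mathcal N|\exp\big(-\pi g/(14h)\big).$$
This is less than $1$ for small $h$. Fix such an $h$ and a marking for which no failure occurs.

Given $x,u,c$, we now have $u'\in\mathcal U\cap\mathcal B_{s/2}(\bar u)\subseteq\mathcal B_s(u)$ such that $f(\bar x,u')$ is within $h/2$ of a $c$-active point. Then $f(x,u')$ is within $3h/2$ of that point, which gives the claim. ∎

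**Theorem 1.** Let Assumptions 1 and 2 hold. For every LTL formula $\varphi$ and every $\delta>0$, there is $\delta'>0$ such that
$$\operatorname{Win}^\delta(\varphi)\subseteq\operatorname{Win}^{\delta'}_1(\varphi).$$
Moreover, there are two memoryless strategies such that, from each state in $\operatorname{Win}^\delta(\varphi)$, at least one of them realizes $\varphi$ for $\mathcal S^{\delta'}$.

*Proof.* Take $s$ and $\kappa$ from Lemma 1. Apply Lemma 2 with $\mathsf C=\{0,1\}\times Q$, and put $\delta'=\min\{h,\delta/2\}$.

Strategy $i\in\{0,1\}$ acts at $x$ as follows. It reads the automaton state $q$ if $x\in E_{(i,q)}$, and reads $q=q_0$ if $x$ is in none of these sets. It then applies an input $u\in\mathcal U\cap\mathcal B_s(\kappa(q,x))$ with
$$\mathcal B_h(f(x,u))\subseteq E_{(i,\,r(q,L(x)))}.$$

Let $x_0\in\operatorname{Win}^\delta(\varphi)$. By disjointness, $x_0\notin\bigcup_qE_{(i,q)}$ for at least one $i$. That strategy reads $q_0$ at time $0$, and by induction it reads the true automaton state $q_t$ at every time $t$. Hence (3) holds throughout, and Lemma 1 applies. ∎

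**Example 2.** In Example 1, every state labeled $\mathsf c$ is winning. However, no single memoryless strategy wins from all of them, even without disturbance. The state $x_2$ of a winning solution must be followed by $\mathsf l$, whereas as an initial state it must be followed by $\mathsf r$.

Now change the dynamics to $f(x,u)=\max\{0,1-|x|\}\,u$, which violates Assumption 2. The same periodic input shows that $0\in\operatorname{Win}^{0.1}(\varphi)$. Without disturbance, every winning solution from $0$ has $x_2=x_0=0$. Hence $0\notin\operatorname{Win}^0_1(\varphi)$.

**Remark 1.** For a given $x_0$, the feedback can be taken to be a finite table. Partition $\mathcal X$ into finitely many cells of diameter at most $\delta'/(2+2\rho)$, on each of which $L$ is constant. Pick a representative in each cell, with $x_0$ representing its own, and apply the input assigned to the representative. Under disturbances bounded by $\delta'/2$, the successive representatives form a closed-loop solution of $\mathcal S^{\delta'}$ with the same trace.

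## IV. The Exchange Rate Between Memory and Robustness

The construction above rewrites the entire automaton state at every step, using only the directions that the input moves immediately. We obtain a better margin by also using what earlier inputs have left in the state.

### A. Systems with delay chains

Fix integers $m_1\ge\dots\ge m_\nu\ge1$ and put $n_j=m_1+\dots+m_j$. Let $P_j$ keep the first $m_j$ coordinates of a vector.

**Assumption 3.** There are constants $\lambda,\gamma,s_0>0$ and $\lambda$-Lipschitz maps $\Phi_j:\mathbb R^n\to\mathbb R^{m_j}$, $1\le j\le\nu$, such that for all $x\in\mathcal X$ and $u\in\mathcal U$:

- (i) $\Phi_{j+1}(f(x,u))=P_{j+1}\Phi_j(x)$ for $1\le j<\nu$;
- (ii) for $0<s\le s_0$, the set $\Phi_1(f(x,\mathcal U\cap\mathcal B_s(u)))$ contains a closed axis-parallel cube of side $\gamma s$.

This is a uniform form of partial feedback linearizability. The chains need not account for the whole state.

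**Example 3.** Let $f(x,u)=Ax+Bu$ with $(A,B)$ controllable. Put $n_j=\operatorname{rank}[B\ \cdots\ A^{j-1}B]$, $n_0=0$ and $m_j=n_j-n_{j-1}$, and let $\nu$ be the first index with $n_\nu=n$. Brunovský's theorem [20] gives an invertible matrix $T$, a matrix $F$, and a matrix $G$ of full row rank such that $z=Tx=(z^1,\dots,z^\nu)$, with $z^j\in\mathbb R^{m_j}$, obeys
$$z^1_{t+1}=Fx_t+Gu_t,\qquad z^{j+1}_{t+1}=P_{j+1}z^j_t\tag{4}$$
in the absence of disturbance. If $\mathcal U$ is convex with nonempty interior, Assumption 3 holds with $\Phi_j(x)=z^j$. Indeed, for $s\le\operatorname{diam}\mathcal U$, the set $\mathcal U\cap\mathcal B_s(u)$ contains a copy of $\mathcal U$ scaled by $s/\operatorname{diam}\mathcal U$.

A nonlinear example is the Euler model of a fully actuated manipulator,
$$\vartheta^+=\vartheta+\tau\omega,\qquad\omega^+=\omega+\tau\,\mathsf M(\vartheta)^{-1}(u-\mathsf g(\vartheta,\omega)),$$
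with a continuous invertible inertia matrix $\mathsf M$ and the same kind of input set. Here $\Phi_1=\vartheta+\tau\omega$ and $\Phi_2=\vartheta$.

### B. Running an automaton in a shift register

Fix $J\le\nu$ and an integer $D\ge1$. A *symbol* is an element of $[D]^{m_1}$. Given symbols $a_0,a_1,\dots$, with $a_t=0$ for $t<0$, define the *window*
$$w_t=(P_1a_t,\ P_2a_{t-1},\ \dots,\ P_Ja_{t-J+1}).$$
It consists of the digits held in the first $J$ stages of the chains. We want every window to nearly determine the current automaton state, although only one symbol is new at each step.

We will give each automaton state a short random list of admissible symbols. The next lemma shows that banning one entry per list spreads a given set of states evenly.

**Lemma 3.** Let $\ell\ge2$ and $c\ge4\ell^2$. Let $R$ and $Z\ne\emptyset$ be finite sets, and let $h_i(q)$, for $q\in R$ and $1\le i\le\ell$, be independent and uniform in $Z$. With probability at least $1-e^{1-c}|Z|^{2-c}$, there is a map $\chi:R\to\{1,\dots,\ell\}$ such that for every $z\in Z$,
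$$\big|\{q\in R: h_i(q)=z\text{ for some }i\ne\chi(q)\}\big|\le c\ell\max\{1,|R|/|Z|\}.$$

*Proof.* Put $\alpha=\max\{1,|R|/|Z|\}$. For a nonempty set $V\subseteq Z$, call $q$ *$V$-heavy* if $h_i(q)\in V$ for at least two indices $i$. Write $k=|V|$ and $p=k/|Z|$. The number $Y$ of $V$-heavy items is binomial, and
$$\mathbb EY\le|R|\ell^2p^2/2\le\alpha k\ell^2p/2.$$
The Chernoff bound $\Pr(Y\ge y)\le(e\,\mathbb EY/y)^y$ and $c\ge4\ell^2$ give $\Pr(Y\ge c\alpha k)\le(p/e)^{ck}$. There are at most $(e/p)^k$ sets of size $k$. Hence the probability that some $V$ has at least $c\alpha|V|$ heavy items is at most
$$\sum_{k=1}^{|Z|}\Big(\frac{k}{e|Z|}\Big)^{(c-1)k}\le e^{1-c}|Z|^{2-c},$$
since the terms decrease with $k$.

Suppose that there is no such $V$. By averaging, every nonempty $V$ contains a point that occurs in the lists of at most $c\ell\alpha$ $V$-heavy items. Starting from $V=Z$, remove such points one at a time. Let $\chi(q)$ be an index of an entry of $q$ that is removed last.

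If $h_i(q)=z$ with $i\ne\chi(q)$, then $q$ is $V$-heavy for the set $V$ from which $z$ was removed. There are at most $c\ell\alpha$ such items. ∎

A symbol is seen in $J$ successive windows, each time with fewer of its predecessors. We balance it separately for each of these $J$ views. Each view bans one entry, so lists of length $J+1$ always leave a choice.

**Proposition 1.** Put $\ell=J+1$, $c=4\ell^2+n_J$ and $K_J=(2c\ell)^J$. Suppose that
$$N\beta^{J-1}\le MD^{n_J}.\tag{5}$$
Then there are a map $\operatorname{Enc}$ and sets $C(\theta,w)\subseteq Q$ of size at most $K_JM$, indexed by $\theta\in\mathbb Z/J\mathbb Z$ and windows $w$, with the following property. For every run $q_0q_1\cdots$ of the automaton, the symbols
$$a_t=\operatorname{Enc}(t\bmod J,\ w_{t-1},\ q_t),\qquad t\ge0,$$
satisfy $q_t\in C(t\bmod J,w_t)$ for all $t\ge0$.

*Proof.* For each phase $\theta\in\mathbb Z/J\mathbb Z$ and each $q\in Q$, draw independent uniform symbols $h_{\theta,1}(q),\dots,h_{\theta,\ell}(q)$. Times used as phases are read modulo $J$.

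*Candidate sets.* A *context of level $j$* is an element $y$ of $[D]^{m_{j+1}}\times\dots\times[D]^{m_J}$. The only context of level $J$ is the empty one, and we set $R_J(\theta,\emptyset)=Q$.

Proceed downward from $j=J$ to $j=1$. Given $R_j(\theta,y)$, choose a map $\chi_{j,\theta,y}:R_j(\theta,y)\to\{1,\dots,\ell\}$ that minimizes the largest size of the sets
$$C_j(\theta,z,y)=\{q\in R_j(\theta,y): P_jh_{\theta,i}(q)=z\text{ for some }i\ne\chi_{j,\theta,y}(q)\}$$
over $z\in[D]^{m_j}$. Break ties by a fixed rule. For $j\ge2$, put
$$R_{j-1}(\theta+1,(z,y))=\operatorname{Succ}(C_j(\theta,z,y))\cup\{q_0\}.\tag{6}$$

*Their sizes.* By induction, $R_j(\theta,y)$ depends only on the lists of phases $\theta-1,\dots,\theta-(J-j)$. It is therefore independent of the lists of phase $\theta$. Conditionally on this set, Lemma 3 applies with $Z=[D]^{m_j}$ and has failure probability at most $e^{1-c}D^{-n_J}$. There are at most $J^2D^{n_J}$ triples $(j,\theta,y)$, and $J^2e^{1-c}<1$. We can thus fix the lists so that, for all arguments,
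$$|C_j(\theta,z,y)|\le c\ell\max\{1,|R_j(\theta,y)|/D^{m_j}\}.\tag{7}$$

Define $\alpha_J=\max\{1,N/D^{m_J}\}$ and $\alpha_j=\max\{1,\beta\alpha_{j+1}/D^{m_j}\}$ for $j<J$. By (6), $|R_{j-1}|\le\beta|C_j|+1$. Together with (7), downward induction gives $|C_j|\le(2c\ell)^{J-j+1}\alpha_j$. Expanding the recursion, with $n_0=0$,
$$\alpha_1=\max\Big\{\frac{N\beta^{J-1}}{D^{n_J}},\ \max_{0\le i<J}\frac{\beta^i}{D^{n_i}}\Big\}.$$
The $m_j$ are nonincreasing, so $n_i\ge(i/J)n_J$. Since $\beta\le N$, condition (5) gives
$$\beta^i/D^{n_i}\le(\beta^J/D^{n_J})^{i/J}\le M.$$
Hence $\alpha_1\le M$, and the sets $C(\theta,(z,y)):=C_1(\theta,z,y)$ have size at most $K_JM$.

*Encoding.* At time $t$, consider the contexts
$$y_{t,j}=(P_{j+1}a_{t-1},\ P_{j+2}a_{t-2},\ \dots,\ P_Ja_{t-J+j}),\qquad1\le j\le J.$$
All of them are functions of $w_{t-1}$. For each $j$ with $q_t\in R_j(t,y_{t,j})$, ban the index $\chi_{j,t,y_{t,j}}(q_t)$. At most $J$ indices are banned. Let $i$ be the least remaining index and set $a_t=h_{t,i}(q_t)$. This defines $\operatorname{Enc}$.

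We claim that $q_t\in R_j(t,y_{t,j})$ for all $t\ge0$ and all $j$. This holds at $t=0$ because every $R_j$ contains $q_0$. If it holds at time $t$, the choice of $i$ gives
$$q_t\in C_j(t,P_ja_t,y_{t,j})\quad\text{for all }j.\tag{8}$$
For $j\ge2$ we have $(P_ja_t,y_{t,j})=y_{t+1,j-1}$. So (6) gives the claim at time $t+1$ for all levels below $J$, and it is trivial at level $J$.

Finally, $(a_t,y_{t,1})=w_t$, so (8) with $j=1$ proves the proposition. ∎

### C. Control with reduced memory

Define
$$\Lambda(N,\beta,M)=\max\Big\{1,\ \min_{1\le j\le\nu}\Big(\frac{N\beta^{j-1}}{M}\Big)^{1/n_j}\Big\}.\tag{9}$$

**Theorem 2.** Let Assumptions 1 and 3 hold. There is a constant $C_+$, depending only on $\rho,\lambda,\gamma,\nu$ and $n_\nu$, with the following property. Let $\varphi$ have a deterministic parity automaton with $N$ states and out-degree $\beta$. For every labeling function, every $M\ge1$ and every $0<\delta\le2\rho s_0$,
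$$\operatorname{Win}^\delta(\varphi)\subseteq\operatorname{Win}^{\delta'}_M(\varphi),\qquad\delta'=\frac{\delta}{C_+\Lambda(N,\beta,M)}.$$
As in Theorem 1, two strategies cover all initial states in $\operatorname{Win}^\delta(\varphi)$.

*Proof.* Let $J$ attain the minimum in (9), and put $D=\lceil\Lambda\rceil\le2\Lambda$. Then (5) holds. Take the code of Proposition 1, write $K=K_J$, and order each set $C(\theta,w)$. Take $s$ and $\kappa$ from Lemma 1, and put
$$p=\gamma s,\qquad H=2JKD,\qquad C_+=\max\{2,\ 40\rho\lambda\nu^2K_\nu/\gamma\}.$$
These choices give
$$\delta'\le\delta/2,\qquad J\lambda\delta'\le p/(5H).\tag{10}$$

*The stored data.* For $t\ge1$, write the position of $q_t$ in $C(t\bmod J,w_t)$, counted from $0$, as $K\mu_t+\iota_t$ with $\mu_t\in[M]$ and $\iota_t\in[K]$. The controller keeps only $\mu_t$. Everything else is stored in the plant.

Define a clock $\tau_t\in[2J]$ by $\tau_t=t$ for $t<J$, and $\tau_t=J+(t\bmod J)$ otherwise. It determines $t\bmod J$, $\min\{t,J\}$ and $\tau_{t+1}$.

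Let $I$ be one of the halves $[0,p/2)$ and $[p/2,p)$ of the circle $\mathbb R/p\mathbb Z$. The two choices give the two strategies. Cut $I$ into $H$ equal half-open arcs, indexed by $[D]\times[2J]\times[K]$. For $t\ge1$, let $\zeta_t\in(\mathbb R/p\mathbb Z)^{m_1}$ have as its $i$th coordinate the midpoint of the arc $(a_t[i],\tau_t,\iota_t)$.

*The strategy.* Given $(\mu,x)$, perform three steps.

1. **Read.** If $\Phi_1(x)[1]\bmod p\notin I$, take $(\tau,w,q)=(0,w_0,q_0)$. These are constants of the code. Otherwise, read $\tau$ and $\iota$ from the arc containing this number. For $j\le\min\{\tau,J\}$, read the $j$th block of $w$ from the arcs containing the coordinates of $\Phi_j(x)\bmod p$. If $\tau<J$, the remaining blocks are the constants $P_{\tau+1}a_0,0,\dots,0$. Let $q$ be the element in position $K\mu+\iota$ of $C(\tau\bmod J,w)$. If a lookup fails, act arbitrarily.
2. **Update.** Compute $q'=r(q,L(x))$. Using $\operatorname{Enc}$, compute the next symbol and window, and from them the next values $\mu'$ and $\zeta'$.
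3. **Write.** Store $\mu'$, and apply an input $u\in\mathcal U\cap\mathcal B_s(\kappa(q,x))$ such that $\Phi_1(f(x,u))\equiv\zeta'\pmod p$.

The input in step 3 exists by Assumption 3(ii), because a cube of side $p$ meets every residue class modulo $p$.

*Correctness.* Given $x_0\in\operatorname{Win}^\delta(\varphi)$, choose the half $I$ that does not contain $\Phi_1(x_0)[1]\bmod p$. The reading at time $0$ is then correct.

Suppose that the readings before time $t\ge1$ are correct. Lemma 1 gives $x_0,\dots,x_t\in\mathcal X$. Each disturbance changes each $\Phi_j$ by at most $\lambda\delta'$. Step 3 and Assumption 3(i) therefore show that, for $j\le\min\{t,J\}$, the vector $\Phi_j(x_t)$ is within $j\lambda\delta'$ of $P_j\zeta_{t-j+1}$ modulo $p$. By (10), this error is smaller than the half-length $p/(4H)$ of an arc. So the reading at time $t$ is correct as well.

Thus (3) holds at all times, and Lemma 1 completes the proof. ∎

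**Remark 2.** Theorems 1 and 2 use $\kappa$ only through the property in Lemma 1. They therefore convert any automaton-embedded controller of the form used in [1], on the initial states from which it realizes $\varphi$ for $\mathcal S^\delta$. The code in Proposition 1 depends only on the automaton graph and the integers $D,m_1,\dots,m_J$.

## V. The Exchange Rate Is Optimal for Linear Systems

We now construct specifications that force the loss factor (9). A count of distinguishable plant states would give only $(N/M)^{1/n}$. To obtain the dependence on $\beta$, we use automata in which every small set of states has many successors. The following expander estimate is standard [16]. We include a proof to cover all degrees.

**Lemma 4.** For $2\le\beta\le N$, there is a map $\psi:[N]\times[\beta]\to[N]$ such that
$$|\psi(S\times[\beta])|\ge\tfrac1{16}\min\{N,\beta|S|\}\quad\text{for all }S\subseteq[N].$$

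*Proof.* For $\beta<8$, take $\psi(p,\sigma)=p$. Otherwise, choose the values of $\psi$ independently and uniformly. For $1\le k\le N/\beta$, put $i=\lfloor\beta k/8\rfloor$ and $\xi=\beta k/(8N)\le1/8$. The probability that some set of size $k$ has at most $i$ images is at most
$$\binom Nk\binom Ni\Big(\frac iN\Big)^{\beta k}\le\Big[\frac{e\beta}{8}e^{\beta/8}\xi^{7\beta/8-1}\Big]^k\le\Big[e\beta\,(e/8^7)^{\beta/8}\Big]^k\le4^{-k}.$$
These probabilities sum to less than $1$. So some $\psi$ expands every set of size at most $N/\beta$ by a factor of at least $\beta/8$. A larger set contains a subset of size $\lfloor N/\beta\rfloor\ge N/(2\beta)$, and therefore has at least $N/16$ images. ∎

**Theorem 3.** Let $f(x,u)=Ax+Bu$ be controllable, with $\nu$ and $n_j$ as in Example 3. Let $\mathcal X$ and $\mathcal U$ contain the origin in their interiors. There are constants $C_-,\delta_0>0$ with the following property. For all
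$$0<\delta\le\delta_0,\qquad N\ge2\nu+4,\qquad3\le\beta\le N,\qquad M\ge1,$$
there are a labeling function with finitely many polyhedral pieces and a bounded-horizon LTL formula $\varphi$, recognized by a DBA with at most $N$ states and out-degree at most $\beta$, such that
$$0\in\operatorname{Win}^\delta(\varphi),\qquad0\notin\operatorname{Win}^{\delta'}_M(\varphi)\quad\text{for all }\delta'\ge\frac{C_-\delta}{\Lambda(N,\beta,M)}.$$

*Proof.* Let $\bar N\ge2$ be the largest power of two not exceeding $N/(\nu+2)$, and let $\bar\beta=\min\{\beta-1,\bar N\}\ge2$. Each parameter has decreased by a factor of at most $2\nu+4$. Since $j\le n_j$, so has $\Lambda$. Dropping the bars, it suffices to treat $N=2^k$ and $2\le\beta\le N$, using a DBA with $(\nu+2)N$ states and out-degree at most $\beta+1$.

We use the coordinates $z=Tx$ of (4). Put
$$\Delta=\|T\|\delta,\qquad b=(\nu+2)\Delta,\qquad\Lambda_0=4\cdot16^\nu,\qquad g=2b\Lambda_0/\Lambda.$$
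We rule out $\delta'=2\|T^{-1}\|g$, which is a constant multiple of $\delta/\Lambda$. All larger bounds are then ruled out too. In $\mathcal S^{\delta'}$, the disturbance can add to $z$ any vector of norm at most $2g$.

*The specification.* The label of $x$ records three things:

- whether $\|z\|\le b$;
- an *answer bit*, equal to $1$ exactly when $z^1[1]>0$;
- a *letter* $\sigma=\lfloor\beta z^\nu[1]/g\rfloor\bmod\beta$.

Let $\sigma_t$ be the letter at time $t$, and put $t_j=k+1+\nu-j$ for $1\le j\le\nu$. Let $p_\nu\in[N]$ have the binary digits $\sigma_1\bmod2,\dots,\sigma_k\bmod2$. With $\psi$ from Lemma 4, define
$$p_{j-1}=\psi(p_j,\sigma_{t_j}),\qquad j=\nu,\dots,2.$$
Thus $p_j$ is determined by the letters before time $t_j$. The specification requires that $\|z_t\|\le b$ for $t<t_1+k$, and that the answer bits at times $t_1,\dots,t_1+k-1$ spell $p_1$ in binary.

This condition concerns a fixed finite prefix, so it is expressible with Boolean connectives and $\bigcirc$. A DBA for it has the following states:

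- one initial state and one rejecting sink;
- $N-1$ proper prefixes of the digits of $p_\nu$;
- $(\nu-1)N$ pairs $(j,p_j)$ with $j\ge2$;
- $2N-1$ strings of answer bits still due, the empty string being the accepting sink.

The total is $(\nu+2)N$, and the out-degree is at most $\beta+1$.

*Realizability for $\mathcal S^\delta$.* Choose $u_t$ so that $Fx_t+Gu_t=(\pm2\Delta,0,\dots,0)$, taking the plus sign exactly when the bit $1$ is due at time $t+1$. This is possible causally, because $p_1$ is known at time $t_1-1$. The disturbance changes $z$ by at most $\Delta$, so the answer bits are correct. Starting from $z_0=0$, we have $\|z^j_t\|\le(j+2)\Delta\le b$ for all $t$. With a fixed right inverse of $G$, all states and inputs are $O(\delta)$. They lie in $\mathcal X$ and $\mathcal U$ once $\delta_0$ is small enough.

*Unrealizability with $M$ memory states.* If $\Lambda\le\Lambda_0$, then $g\ge2b$, and the disturbance can force $\|z_1\|>b$. Assume therefore that $\Lambda>\Lambda_0$. Suppose that a strategy with $M$ memory states realizes $\varphi$ for $\mathcal S^{\delta'}$ from $0$.

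The disturbance can produce any sequence of letters $\sigma_1,\sigma_2,\dots$ as follows. Let $\mathbf e$ be the unit vector of the coordinate $z^\nu[1]$. It maintains
$$z_t=v_t+(g\sigma_t/\beta)\,\mathbf e,\qquad v_t\in g\mathbb Z^n,$$
with $v_0=0$ and $\sigma_0=0$. Here $v^1_{t+1}$ is $Fx_t+Gu_t$ rounded down to the lattice, and $v^{j+1}_{t+1}=P_{j+1}v^j_t$. The shift in (4) discards the block $z^\nu$, so the required disturbance in $z$ has norm at most $2g$.

Along these solutions, $v_t$ and $\mu_t$ depend only on $\sigma_1,\dots,\sigma_{t-1}$. Since the strategy keeps $\|z_t\|\le b$, each coordinate of $v_t$, for $t\le t_1$, takes at most
$$D:=2b/g+2=\Lambda/\Lambda_0+2<3\Lambda/\Lambda_0<16^{-\nu}\Lambda\tag{11}$$
values.

Let all letters from time $t_1$ on be $0$. The rest of the solution, including the answer bits, is then a function of $(v_{t_1},\mu_{t_1})$. Consequently,
$$(v_{t_1},\mu_{t_1})\ \text{determines}\ p_1.\tag{12}$$

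We now fix the blocks of $v_{t_1}$ one at a time, at the moments when they are written. We construct sets $\mathcal H_j$ of words $\sigma_1\cdots\sigma_{t_j-1}$, and let $s_j$ be the number of values that $p_j$ takes on $\mathcal H_j$.

Let $\mathcal H_\nu$ contain all words, so that $s_\nu=N$. For $j\ge2$, split $\mathcal H_j$ according to the value of $P_jv^1_{t_j}$. There are at most $D^{m_j}$ classes, so $p_j$ takes at least $s_j/D^{m_j}$ values on one of them. Form $\mathcal H_{j-1}$ by appending every letter to every word of that class. By Lemma 4,
$$s_{j-1}\ge\tfrac1{16}\min\{N,\ \beta s_j/D^{m_j}\}.$$
Iterating this inequality gives
$$s_1\ge16^{-\nu}\min_{1\le j\le\nu}\frac{N\beta^{j-1}}{D^{n_j-m_1}}.\tag{13}$$

Since $t_1-t_j=j-1$, we have $v^j_{t_1}=P_jv^1_{t_j}$. Hence all blocks of $v_{t_1}$ except the first are constant on $\mathcal H_1$. By (12), $s_1\le MD^{m_1}$. Together with (13), this gives
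$$D^{n_j}\ge16^{-\nu}N\beta^{j-1}/M\quad\text{for some }j.$$
As $\Lambda>1$, it equals the minimum in (9), and so $D\ge16^{-\nu}\Lambda$. This contradicts (11). ∎

Since $\Lambda$ is nondecreasing in $N$ and $\beta$, Theorems 2 and 3 together settle the second part of the problem for linear systems.

**Corollary 1.** Consider a system as in Theorem 3 with $\mathcal U$ convex. Let $0<\delta\le\min\{\delta_0,2\rho s_0\}$, $N\ge2\nu+4$, $3\le\beta\le N$ and $M\ge1$. Let $\delta^*$ be the supremum of the bounds $\delta'$ for which (2) holds for every labeling function and every LTL formula having a deterministic parity automaton with at most $N$ states and out-degree at most $\beta$. Then
$$\frac{\delta}{C_+\Lambda(N,\beta,M)}\le\delta^*\le\frac{C_-\delta}{\Lambda(N,\beta,M)}.$$
The same bounds hold if only DBA are considered.

## VI. Conclusion

For Lipschitz plants with a convex input set and a nowhere ineffective input, the automaton state of a robust temporal logic controller can be stored in the plant itself. For plants with input-driven delay chains, we bounded the resulting loss of margin in terms of the size and out-degree of the automaton and the lengths of the chains. For every controllable linear plant, the bound is tight in the worst case, up to a constant depending on the plant.

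The memory removed here is the controller's run-time state. The resulting feedback laws are generally discontinuous, use the exact state, and may need larger tables than the original controller. The constants have not been optimized. The optimal loss factor for nonlinear systems that do not satisfy Assumption 3 remains open.
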